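# MONOTONE DECOUPLING OF COUPLED CONSTRAINTS OVER DIRECTED NETWORKS AND ITS COMMUNICATION COST

Claude

*Autonomous unpublished manuscript*

Over an undirected network, a convex multi-agent problem with $m$ coupled constraints can be rewritten as a monotone variational inequality whose mapping is evaluated in one round of communication. This paper determines when the same can be done over a fixed directed network of $N$ agents and, up to a factor $O(\log N\log\log N)$, how many real numbers that round must carry. On every strongly connected digraph we construct such a reformulation for all convex, possibly nonsmooth, problems with compact local sets and a Lagrangian saddle point. Its traffic is $m$ times the weight of a minimum spanning tree for the round-trip distance, and dual averaging solves it at the rate $O(1/\sqrt k)$. Conversely, no one-round monotone reformulation that represents exactly the optimal set can save more than the above factor in the worst case. The lower bound allows nonlinear set-valued mappings and any number of auxiliary variables. It assumes continuous messages, the usual closedness and convexity of the mapping, and decisions that are locally Lipschitz functions of the local states. On directed rings and tori the construction is exactly optimal. In particular, every link of a ring must carry $(N-1)m$ numbers, whereas $2m$ suffice if monotonicity is dropped.

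*Keywords:* distributed optimization, coupled constraints, directed graphs, monotone variational inequality, communication lower bound, Borsuk–Ulam theorem

*Classification:* 90C33, 68W15, 47H05, 05C20

## 1. INTRODUCTION

Agents that share resources face constraints involving all of their decisions, although each agent communicates with only a few others. An effective way to handle such constraints is to introduce local multipliers and auxiliary variables, and to write the optimality conditions as one monotone variational inequality [9, 20]. Tu and Liang [19] carried this out for nonsmooth problems with coupled inequality and equality constraints. Their reformulation has three properties: its solutions give exactly the optimal decisions, its mapping is monotone, and one exchange between neighbors evaluates that mapping. A general solver such as Nesterov's dual averaging [15] then becomes a distributed algorithm. Their construction uses an undirected graph, and they leave directed graphs for future work.

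Directed links are a known obstacle to this approach. Gharesifard and Cortés [5] showed that the standard saddle-point dynamics can fail on weight-balanced digraphs, and repaired it for objectives with Lipschitz gradients. Other methods for digraphs are analyzed individually. Examples are subgradient-push [14], its dual version for coupled constraints [6], resource allocation dynamics on balanced digraphs [16], and the recent method of Kim and Ahn [8] for strongly convex objectives and doubly stochastic weights. These works do not say whether a better choice of auxiliary variables would restore monotonicity, or at what cost.

The closest impossibility results that we know are those of Ryu [17] and Malitsky and Tam [10]: a frugal resolvent splitting for $N$ operators must store $N-1$ copies of the variable. They concern the memory of schemes built from linear operations and one resolvent per operator, and do not involve a network. Measuring communication by the dimension of real-valued messages goes back to Mount and Reiter [13] and Abelson [1]. To our knowledge, no such bound was known for monotone reformulations over digraphs.

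In this paper we show that the cost of monotonicity is governed by round trips in the network. Let $R(G)$ be the weight of a minimum spanning tree on the agents, where a pair $\{i,j\}$ weighs the number of links in a shortest trip from $i$ to $j$ and back. The contributions are the following.

- On every fixed strongly connected digraph we construct a reformulation with all three properties that sends $mR(G)$ numbers per round (Theorem 4.2). Dual averaging then gives objective error and constraint violation $O(1/\sqrt k)$, without a known bound on the multipliers (Theorem 4.9).
- We prove a cut inequality for all reformulations with the three properties, under the regularity conditions of Definition 3.2. Already for one linear program, any set of links whose removal leaves $r$ strongly connected components must carry $(r-1)m$ numbers (Theorem 4.5). Versions hold for consensus optimization and for iterations that are nonexpansive in a block-diagonal norm (Corollary 4.6).
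- We deduce that the construction is optimal up to $O(\log N\log\log N)$ on every strongly connected digraph, even when the links have different prices (Theorem 4.8). With unit prices, it is exactly optimal on directed rings and tori. There the lower bound keeps its order even if an evaluation may use a number of rounds up to a quarter of the shortest cycle length (Section 5).

The construction uses the wave variables of network and teleoperation theory [2], which were applied to distributed optimization with delays on undirected graphs in [7]. The passage from cuts to spanning trees uses Seymour's region-growing argument [18], in the recursive form of [4]. The main new step is the cut inequality, which combines partial resolvents with the Borsuk–Ulam theorem.

Section 2 collects the tools, and Section 3 defines the problem and the class of reformulations. Section 4 contains the main theorems. Section 5 computes the exact cost for several networks, and Section 6 concludes.

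## 2. MATHEMATICAL PRELIMINARIES

### 2.1. Notations

All spaces are finite-dimensional and Euclidean, and products carry the sum of the inner products. For a closed convex set $Z$, we write $P_Z$ for the projection, $\mathcal N_Z$ for the normal cone, and $\operatorname{rint}Z$ for the relative interior. If $z=(z_1,\dots,z_N)$ and $A\subset\{1,\dots,N\}$, then $z_A=(z_i)_{i\in A}$. The same notation is used for blocks of sets and mappings.

### 2.2. Variational inequalities with set-valued mappings

Let $Z$ be nonempty, closed and convex. A set-valued mapping $F$ on $Z$ is *regular* if it has nonempty convex values and a closed graph, and is bounded on bounded sets. It is *monotone* if $\langle v-v',z-z'\rangle\ge0$ whenever $v\in F(z)$ and $v'\in F(z')$. A *solution* of $\mathrm{VI}(Z,F)$ is a point $z\in Z$ with $0\in F(z)+\mathcal N_Z(z)$. The following facts are standard.

**Lemma 2.1.** Let $F$ be regular and monotone, and let $T=F+\mathcal N_Z$.

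1) A point $z\in Z$ is a solution if and only if $\langle v,y-z\rangle\ge0$ for all $y\in Z$ and $v\in F(y)$. In particular, the solution set is closed and convex.

2) For every $c$ there is a unique $y\in Z$ with $c-y\in T(y)$. The *resolvent* $c\mapsto y$ is nonexpansive.

P r o o f. 1) Necessity follows from monotonicity. Conversely, apply the inequality at $z+t(y-z)$ and let $t\downarrow0$. By regularity, for each $y\in Z$ some $v\in F(z)$ has $\langle v,y-z\rangle\ge0$. Since $F(z)$ is compact and convex, the minimax theorem gives one $v$ for all $y$.

2) Let $(z,c)$ be monotonically related to the graph of $T$. Testing at $P_Zz$ with large multiples of the normal vector $z-P_Zz$ shows that $z\in Z$. Part 1), applied to $F-c$, gives $c\in T(z)$. Thus $T$ is maximal monotone, and the assertion is Minty's theorem [12]. □

We also use the Borsuk–Ulam theorem [11].

**Lemma 2.2.** Let $\Xi$ be a continuous map into $\mathbb R^b$ from a sphere centered at the origin of a space of dimension greater than $b$. Then $\Xi(\Delta)=\Xi(-\Delta)$ for some $\Delta$ on the sphere.

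### 2.3. Directed graphs

Let $G=(V,E)$ be a digraph on $V=\{1,\dots,N\}$, $N\ge2$, without loops or parallel arcs. An arc $(i,j)$ lets agent $i$ send to agent $j$. For $S\subset E$, let $\operatorname{scc}(G-S)$ be the number of strongly connected components left after deleting $S$. For $b\in\mathbb R^E$, put $b(S)=\sum_{e\in S}b_e$.

Give each arc a price $\ell_e\ge0$, and let $d(i,j)$ be the least price of a directed path from $i$ to $j$. If $G$ is strongly connected, the *round-trip distance* $d(i,j)+d(j,i)$ is finite (see [3] for its use in routing). Define

$$R_\ell(G)=\min_{\mathcal T}\sum_{\{i,j\}\in\mathcal T}\big(d(i,j)+d(j,i)\big),\tag{1}$$

where $\mathcal T$ ranges over all trees with vertex set $V$. The edges of $\mathcal T$ need not be arcs of $G$. We omit the subscript when all prices equal one.

### 2.4. Dual averaging

Given nondecreasing $\beta_k>0$ and vectors $y[k]$, dual averaging [15] generates

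$$z[k]=P_Z\big(-s[k-1]/\beta_k\big),\qquad s[k]=s[k-1]+y[k],\qquad s[0]=0.\tag{2}$$

**Lemma 2.3.** For all $z\in Z$ and $K\ge0$,

$$\sum_{k=1}^K\langle y[k],z[k]-z\rangle+\frac{\beta_{K+1}}2\|z[K+1]-z\|^2\le\frac{\beta_{K+1}}2\|z\|^2+\sum_{k=1}^K\frac{\|y[k]\|^2}{2\beta_k}.\tag{3}$$

P r o o f. The point $z[k]$ minimizes $Q_k(z)=\langle s[k-1],z\rangle+\frac{\beta_k}2\|z\|^2$ over $Z$. Hence $Q_k(z)\ge Q_k(z[k])+\frac{\beta_k}2\|z-z[k]\|^2$ on $Z$. Since $Q_{k+1}\ge Q_k+\langle y[k],\cdot\rangle$,

$$Q_{k+1}(z[k+1])\ge Q_k(z[k])+\langle y[k],z[k]\rangle-\|y[k]\|^2/(2\beta_k).$$

Sum over $k$, use $Q_1\ge0$, and apply the first inequality with $k=K+1$. □

## 3. PROBLEM FORMULATION

The agents are to solve

$$\min_{x\in\Omega_1\times\dots\times\Omega_N}f(x)=\sum_if_i(x_i)\quad\text{s.t.}\quad g(x)=\sum_ig_i(x_i)\le0_p,\quad h(x)=\sum_ih_i(x_i)=0_q.\tag{4}$$

Put $m=p+q\ge1$, $\theta_i=(g_i,h_i)$, $\theta=(g,h)$, $\Omega=\prod_i\Omega_i$ and $\Theta=\mathbb R^p_{\ge0}\times\mathbb R^q$. The local and global Lagrangians are

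$$\mathcal L_i(x_i,\lambda)=f_i(x_i)+\langle\lambda,\theta_i(x_i)\rangle,\qquad\mathcal L(x,\lambda)=\sum_i\mathcal L_i(x_i,\lambda).$$

**Assumption 3.1.**

1) Each $\Omega_i\subset\mathbb R^{n_i}$ is nonempty, compact and convex. The function $f_i$ and the components of $g_i$ are finite and convex on $\mathbb R^{n_i}$, and $h_i$ is affine.

2) $\mathcal L$ has a saddle point $(x^*,\lambda^*)$ on $\Omega\times\Theta$.

Slater's condition implies 2). We now specify what counts as a distributed reformulation.

**Definition 3.2.** A *local variational inequality* on $G$ with *widths* $b\in\mathbb Z^E_{\ge0}$ consists of:

1) a nonempty closed convex state set $Z_i$ for each agent, of any finite dimension;

2) a continuous message map $\mu_e:Z_i\to\mathbb R^{b_e}$ for each arc $e=(i,j)$;

3) a regular mapping $F(z)=\prod_iF_i(z)$ on $Z=\prod_iZ_i$, where the set $F_i(z)$ is determined by $z_i$ and the messages on the arcs entering $i$;

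4) a locally Lipschitz output map $\rho_i$ on each $Z_i$.

It is *monotone* if $F$ is. Its *output set* is $\{(\rho_i(z_i))_{i\in V}: z\text{ solves }\mathrm{VI}(Z,F)\}$.

Continuity of the messages prevents several numbers from being packed into the digits of one.

**Definition 3.3.** A *monotone decoupling* of (4) is a monotone local variational inequality whose output set is the set of optimal solutions. For fixed $p,q$, let $W_\ell(G)$ be the infimum of $\sum_e\ell_eb_e$ over the widths $b$ with which every problem satisfying Assumption 3.1 has a monotone decoupling.

The reformulation of [19] is a monotone decoupling over an undirected graph, with width $2m$ in each direction. Its states are $(x_i,\lambda_i,w_i)$, and

$$F_i=\big(\partial_x\mathcal L_i(x_i,\lambda_i),\ -\theta_i(x_i)-(Lw)_i,\ (L\lambda)_i\big),\tag{5}$$

where $L$ is the graph Laplacian acting blockwise.

Every strongly connected digraph has positive balanced weights. Their Laplacian has the constant vectors as its kernel and the zero-sum vectors as its range. Thus (5) still has the correct output set, with width $2m$. However, its monotonicity inequality at fixed $x$ reads $\langle\Delta w,(L-L^\top)\Delta\lambda\rangle\ge0$, which forces $L=L^\top$. Any need for larger widths is therefore due to monotonicity.

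## 4. MAIN RESULTS

We first construct a monotone decoupling. We then prove the cut inequality, derive from it the near-optimality of the construction, and finally give the algorithm.

### 4.1. Transformation to a variational inequality over a digraph

Let $G$ be strongly connected and let $\mathcal T$ attain the minimum in (1). For each edge $\tau=\{i,j\}$ of $\mathcal T$, join a cheapest path from $i$ to $j$ and a cheapest path back. This gives a closed walk $(v_{\tau,t})_t$, indexed cyclically. The two positions at which these paths start are called *terminals*.

For every position $t$, agent $v_{\tau,t}$ keeps a variable $w_{\tau,t}\in\mathbb R^m$ and sends it to $v_{\tau,t+1}$. Each agent $i$ also keeps $x_i\in\Omega_i$ and $\lambda_i\in\Theta$, which it never sends. Write $\boldsymbol\lambda=(\lambda_i)_i$, and define a linear map $M$ of $(\boldsymbol\lambda,w)$ by

$$\begin{aligned}M_i&=2\sum_{\text{terminals }(\tau,t)\text{ with }v_{\tau,t}=i}(\lambda_i-w_{\tau,t-1}),\\ M_{\tau,t}&=\begin{cases}w_{\tau,t}+w_{\tau,t-1}-2\lambda_{v_{\tau,t}}&\text{at a terminal},\\ w_{\tau,t}-w_{\tau,t-1}&\text{otherwise}.\end{cases}\end{aligned}\tag{6}$$

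For $z=(x,\boldsymbol\lambda,w)$, let

$$F(z)=\Big(\big(\partial_x\mathcal L_i(x_i,\lambda_i)\big)_i,\ \big(M_i-\theta_i(x_i)\big)_i,\ \big(M_{\tau,t}\big)_{\tau,t}\Big).\tag{7}$$

The output of agent $i$ is $x_i$.

**Lemma 4.1.**

1) $\langle M(\boldsymbol\lambda,w),(\boldsymbol\lambda,w)\rangle=\frac12\sum_{\tau,t}\|M_{\tau,t}\|^2$. In particular, $M$ is monotone.

2) If all $M_{\tau,t}$ vanish, then $\lambda_1=\dots=\lambda_N$ and $\sum_iM_i=0$.

3) If $\sum_ia_i=0$, there is $w^0$ with the following property. For every $\lambda$, the choice $\lambda_i=\lambda$, $w_{\tau,t}=\lambda+w^0_{\tau,t}$ gives $M_{\tau,t}=0$ and $M_i=a_i$ for all indices.

P r o o f. 1) Fix $\tau$ and drop it from the notation. Put $c_t=2\lambda_{v_t}-w_{t-1}$ at terminals and $c_t=w_{t-1}$ elsewhere. Then $M_t=w_t-c_t$, so

$$\langle M_t,w_t\rangle=\tfrac12\|M_t\|^2+\tfrac12\|w_t\|^2-\tfrac12\|c_t\|^2.$$

A terminal also contributes

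$$2\langle\lambda_{v_t}-w_{t-1},\lambda_{v_t}\rangle=\tfrac12\|c_t\|^2-\tfrac12\|w_{t-1}\|^2.$$

Every position therefore contributes $\frac12\|M_t\|^2+\frac12\|w_t\|^2-\frac12\|w_{t-1}\|^2$. The last two terms cancel around the walk.

2) Let $\tau=\{i,j\}$. Its rows vanish exactly when $w_{\tau,t}$ equals a constant $u$ on the way from $i$ to $j$, equals a constant $u'$ on the way back, and $u+u'=2\lambda_i=2\lambda_j$. In that case $\tau$ contributes $u-u'$ to $M_i$ and $u'-u$ to $M_j$. Both assertions follow because $\mathcal T$ is connected.

3) Every zero-sum vector $(a_i)$ is the vector of net outflows of a flow $(\phi_\tau)$ on the tree. Take $u=\lambda+\phi_\tau/2$ and $u'=\lambda-\phi_\tau/2$, with $\phi_\tau$ oriented from $i$ to $j$. □

**Theorem 4.2.** Let $G$ be strongly connected. Under Assumption 3.1, the mapping (7) defines a monotone decoupling of (4). Its widths do not depend on the problem data other than $m$, and

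$$\sum_e\ell_eb_e=mR_\ell(G).$$

P r o o f. Each row of (7) uses only its owner's variables and the values $w_{\tau,t-1}$ that the owner receives. Each traversal of an arc by a walk adds $m$ to its width, which gives the stated cost. Regularity follows from the standard properties of subdifferentials of finite convex functions. The mapping is the sum of $M$ and the saddle mappings $(\partial_x\mathcal L_i,-\theta_i)$ of convex–concave functions, so it is monotone.

Let $z$ be a solution. Since $w$ is unconstrained, all $M_{\tau,t}$ vanish. By Lemma 4.1, the $\lambda_i$ have a common value $\lambda$ and $\sum_iM_i=0$. The $x$-rows say that $x$ minimizes $\mathcal L(\cdot,\lambda)$ over $\Omega$. The $\lambda$-rows say that $\theta_i(x_i)-M_i\in\mathcal N_\Theta(\lambda)$, and summing gives $\theta(x)\in\mathcal N_\Theta(\lambda)$. Hence $(x,\lambda)$ is a saddle point and $x$ is optimal.

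Conversely, if $x$ is optimal, then $(x,\lambda^*)$ is a saddle point. Apply Lemma 4.1 3) with $\lambda=\lambda^*$ and $a_i=\theta_i(x_i)-\theta(x)/N$. Then $\theta_i(x_i)-M_i=\theta(x)/N\in\mathcal N_\Theta(\lambda^*)$, and we obtain a solution with output $x$. □

**Remark 4.3.** The tree and the walks are computed once from the graph. No agent waits for a message to complete a walk. The relayed values are state variables, and $F$ is monotone whether or not they agree.

### 4.2. A cut inequality

Let $\mathcal H=\{x\in(\mathbb R^m)^N:\sum_ix_i=0\}$. Call a set *balanced* if it lies in $\mathcal H$ and has nonempty interior relative to $\mathcal H$. Consider the instance of (4) with

$$\Omega_i=[-1,1]^m,\qquad\theta_i(x_i)=x_i,\qquad f_i(x_i)=-\sum_{l=1}^px_i^{(l)}.\tag{8}$$

This linear program satisfies Assumption 3.1 and Slater's condition. Its optimal set $\mathcal H\cap\Omega$ is balanced.

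The next lemma orders the agents into blocks. Information may pass from earlier to later blocks without restriction, and only the information passing backward is counted.

**Lemma 4.4.** Let $F=\prod_iF_i$ be regular and monotone on a product $Z=\prod_iZ_i$ of closed convex sets. Let the output maps $\rho_i$ be locally Lipschitz and the output set balanced. Let $V_1,\dots,V_r$ be a partition of $V$ into nonempty blocks. Suppose that, for each $s$, the set $F_{V_s}(z)$ depends on the later blocks only through the values of continuous maps

$$\mu_{ts}:Z_{V_t}\to\mathbb R^{b_{ts}},\qquad t>s.$$

Then $\bar b:=\sum_{t>s}b_{ts}\ge(r-1)m$.

P r o o f. Assume $r\ge2$. Put $T=F+\mathcal N_Z$, whose values are products over the agents. The solution set $\mathcal Z$ is nonempty, closed and convex. Let $\mathcal D$ be the linear space parallel to its affine hull.

For a vector $\Delta$, let $\Delta^s$ agree with $\Delta$ on $V_s$ and vanish elsewhere, and put $\Delta^{>s}=\sum_{t>s}\Delta^t$. Define the subspace

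$$\mathcal D_0=\{\Delta\in\mathcal D:\ \Delta^s\in\mathcal D\text{ for all }s\},$$

and let $\mathcal U$ be its orthogonal complement in $\mathcal D$. We prove that $(r-1)m\le\dim\mathcal U\le\bar b$.

*Step 1: $\dim\mathcal U\le\bar b$.* Suppose otherwise. Fix $z\in\operatorname{rint}\mathcal Z$ and a sphere in $\mathcal U$ centered at the origin, so small that $z\pm\Delta\in\mathcal Z$ for all $\Delta$ on it.

For $1\le s<r$, write $A=V_1\cup\dots\cup V_s$ and $B=V\setminus A$. Fixing some of the blocks preserves regularity and monotonicity in the others. Hence $T_B(z_A,\cdot)$ has a continuous resolvent $J_s$ by Lemma 2.1. Define

$$\Xi_{ts}(\Delta)=\mu_{ts}\Big(\big(J_s(z_B+\Delta_B)\big)_{V_t}\Big),\qquad t>s.$$

Together these form a continuous map from the sphere into $\mathbb R^{\bar b}$. By Lemma 2.2, there is $\Delta$ on the sphere with

$$\Xi_{ts}(\Delta)=\Xi_{ts}(-\Delta)\qquad\text{for all }t>s.\tag{9}$$

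We show by induction on $s$ that

$$z\pm\Delta^{>s}\in\mathcal Z,\tag{10}$$

$$\mu_{ts}(z_{V_t}+\Delta_{V_t})=\mu_{ts}(z_{V_t}-\Delta_{V_t})\qquad\text{for all }t>s.\tag{11}$$

For $s=0$, statement (10) holds by the choice of the sphere, and (11) is not needed. Let $1\le s<r$, and assume the statements for smaller indices. Put

$$y^\pm=J_s(z_B\pm\Delta_B),\qquad\xi^\pm=z_B\pm\Delta_B-y^\pm\in T_B(z_A,y^\pm).$$

By (9), the sets $F_{V_s}(z_A,y^+)$ and $F_{V_s}(z_A,y^-)$ coincide. Choose $u$ in this set. For each sign, $T(z_A,y^\pm)$ has an element equal to $u$ on $V_s$ and to $\xi^\pm$ on $B$.

Compare this element with $0\in T(z\pm\Delta^{>s-1})$. The difference $(z_A,y^\pm)-(z\pm\Delta^{>s-1})$ is zero on the blocks before $V_s$, is $\mp\Delta_{V_s}$ on $V_s$, and is $-\xi^\pm$ on $B$. Monotonicity gives

$$-\langle u,\Delta_{V_s}\rangle-\|\xi^+\|^2\ge0,\qquad\langle u,\Delta_{V_s}\rangle-\|\xi^-\|^2\ge0.\tag{12}$$

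Adding these inequalities yields $\xi^+=\xi^-=0$. Thus $y^\pm=z_B\pm\Delta_B$, so (9) becomes (11), and

$$0\in T_B(z_A,z_B\pm\Delta_B).\tag{13}$$

By (11) for the indices $1,\dots,s$, the mappings $T_A(\cdot,z_B+\Delta_B)$ and $T_A(\cdot,z_B-\Delta_B)$ are identical. By (10) for $s-1$, this common mapping has the two zeros $(z+\Delta^s)_A$ and $(z-\Delta^s)_A$. Its zero set is convex by Lemma 2.1, so $z_A$ is also a zero. Together with (13), this proves (10) for $s$.

Now (10) gives $\Delta^{>s}\in\mathcal D$ for every $s$, and hence $\Delta\in\mathcal D_0$. This contradicts $0\ne\Delta\in\mathcal U$.

*Step 2: $\dim\mathcal U\ge(r-1)m$.* For $y\in\mathcal Z$, consider the block sums

$$\sigma(y)=\Big(\sum_{i\in V_s}\rho_i(y_i)\Big)_{s=1}^{r-1}\in\mathbb R^{(r-1)m}.$$

Taking block sums maps $\mathcal H$ linearly onto $\mathbb R^{(r-1)m}$. Since the output set is balanced, $\sigma(\mathcal Z)$ has nonempty interior.

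Let $y\in\operatorname{rint}\mathcal Z$ and let $\Delta\in\mathcal D_0$ be small. Adding $\Delta^1,\dots,\Delta^r$ to $y$ one at a time keeps the point in $\mathcal Z$. Each addition affects the outputs of one block only, and the sum of all outputs stays zero. Hence no block sum changes, and $\sigma(y+\Delta)=\sigma(y)$.

Let $C$ be the intersection of $\mathcal Z$ with a closed ball centered in $\operatorname{rint}\mathcal Z$, and let $\pi$ be the orthogonal projection onto $\mathcal U$. The map $\sigma$ is Lipschitz on $C$. By the preceding paragraph, it is locally constant on each fiber of $\pi$ in $\operatorname{rint}C$. These fibers are convex, so $\sigma=\tilde\sigma\circ\pi$ on $\operatorname{rint}C$ for some map $\tilde\sigma$.

For $y\in\operatorname{rint}C$ and small $\Delta\in\mathcal U$, we have $\tilde\sigma(\pi y+\Delta)=\sigma(y+\Delta)$. Thus $\tilde\sigma$ is locally Lipschitz, with a uniform constant, on the convex set $\pi(\operatorname{rint}C)$. It is therefore Lipschitz and extends to the closure. By continuity, $\sigma(C)$ is a Lipschitz image of a subset of $\mathcal U$.

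If $\dim\mathcal U<(r-1)m$, this image has Lebesgue measure zero. Countably many such sets $C$ cover $\mathcal Z$, so $\sigma(\mathcal Z)$ would have empty interior, a contradiction. □

**Theorem 4.5.** Every monotone local variational inequality on $G$ with a balanced output set, and in particular every monotone decoupling of (8), satisfies

$$b(S)\ge m\big(\operatorname{scc}(G-S)-1\big)\qquad\text{for all }S\subset E.\tag{14}$$

Consequently, all problems satisfying Assumption 3.1 have monotone decouplings on $G$ if and only if $G$ is strongly connected.

P r o o f. List the strongly connected components of $G-S$ in topological order as $V_1,\dots,V_r$. Every arc from a later component to an earlier one belongs to $S$. Let $\mu_{ts}$ collect the messages on the arcs from $V_t$ to $V_s$, and apply Lemma 4.4. The last assertion follows from the case $S=\emptyset$ and Theorem 4.2. □

The optimal set of (8) is large, but the bound also constrains formulations that are only required to solve problems with unique minimizers.

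**Corollary 4.6.** Inequality (14) also holds in each of the following situations.

1) A monotone local variational inequality has states $z_i=(x_i,w_i)$ with $x_i\in\mathbb R^m$, and objectives enter by adding their gradients. Precisely, put $F^c(z)=F(z)+(x-c,0)$. For every $c$, the problem $\mathrm{VI}(Z,F^c)$ is solvable, and the $x$-part of each solution minimizes $\frac12\sum_i\|x_i-c_i\|^2$ subject to $\sum_ix_i=0$.

2) The same holds with the consensus constraint $x_1=\dots=x_N$ in place of $\sum_ix_i=0$.

3) An iteration $z\mapsto\Psi(z)$ on the whole space is computed with one round of continuous messages of widths $b$. It is nonexpansive in a norm $(\sum_iz_i^\top Q_iz_i)^{1/2}$ with $Q_i\succ0$, and locally Lipschitz outputs $\rho_i(z_i)$ map its fixed points onto a balanced set.

P r o o f. 1) A point with $x=c$ solves $\mathrm{VI}(Z,F)$ if and only if it solves $\mathrm{VI}(Z,F^c)$. Such a solution exists exactly when $c\in\mathcal H$. With outputs $x_i$, the output set is thus $\mathcal H$.

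2) Give agent $i$ an additional free variable $c_i$, which is its output, and set

$$F'(z,c)=\big(F(z)-(c,0),\ x\big).$$

The added term is local and skew, so $F'$ is monotone and uses the same messages. A pair $(z,c)$ is a solution if and only if $x=0$ and $z$ solves $\mathrm{VI}(Z,F^c)$. Such a $z$ exists exactly when the mean of the $c_i$ is zero. The output set is again $\mathcal H$.

3) The mapping $F_i(z)=Q_i(z_i-\Psi_i(z))$ is continuous and monotone, and its zeros are the fixed points. □

**Remark 4.7.** Suppose that the messages are affine and that $F$ is single-valued and Lipschitz on the whole space. Then monotonicity in Theorem 4.5 can be weakened to

$$\langle F(y),y-z^*\rangle\ge0\qquad\text{for all }y\text{ and all zeros }z^*.$$

Indeed, by continuity the zeros are exactly the points satisfying all these inequalities, so they form a convex set. Scaling $F$ to have Lipschitz constant below one makes the resolvents $J_s$ well defined and continuous. Inequalities (12) involve comparisons with zeros only. Finally, affine messages satisfying (11) equal their values at $z$, so $F_A(z_A,z_B\pm\Delta_B)=F_A(z)=0$.

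Thus, for Lipschitz iterations with affine messages, Corollary 4.6 3) needs only that the distance to each fixed point does not increase.

### 4.3. The least communication on an arbitrary digraph

Put $\kappa_N=8\ln(2N)\,\ln\log_2(2N)$.

**Theorem 4.8.** Let $G$ be strongly connected and $\ell\ge0$. Every $b\ge0$ satisfying (14) has $\sum_e\ell_eb_e\ge mR_\ell(G)/\kappa_N$. Hence

$$\frac{mR_\ell(G)}{\kappa_N}\le W_\ell(G)\le mR_\ell(G).\tag{15}$$

P r o o f. By Theorems 4.2 and 4.5, it suffices to prove the first assertion. Let $\omega=\sum_e\ell_eb_e$.

If $\omega=0$, apply (14) to $S=\{e:\ell_e>0\}$. The arcs of price zero then form a strongly connected spanning subgraph, so $R_\ell(G)=0$. Assume from now on that $\omega>0$, and put $v_0=\omega/N$. For nonempty $U\subset V$, define

$$\operatorname{vol}(U)=v_0|U|+\sum_{e\text{ inside }U}\ell_eb_e,\qquad D(U)=\max_{i,j\in U}d(i,j),$$

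with distances taken in $G$. The function $\Phi(v)=v\ln(v/v_0)$ is nonnegative and increasing on $[v_0,\infty)$.

*Step 1: one split.* We claim that every $U$ with $D=D(U)>0$ splits into nonempty sets $A,B$ such that the set $S_U$ of arcs from $A$ to $B$ satisfies

$$D\,b(S_U)\le2\ln\log_2(2N)\,\big[\Phi(\operatorname{vol}U)-\Phi(\operatorname{vol}A)-\Phi(\operatorname{vol}B)\big].\tag{16}$$

Let $v=\operatorname{vol}U\le2Nv_0$, and choose $i,j\in U$ with $d(i,j)=D$. For $0<t<D$, let $A_t=\{u\in U:d(i,u)\le t\}$ and $B_t=U\setminus A_t$. These sets contain $i$ and $j$, respectively. Let $c(t)$ be the total width of the arcs from $A_t$ to $B_t$, and put

$$a_-(t)=v_0+\int_0^tc(s)\,ds,\qquad a_+(t)=v_0+\int_t^Dc(s)\,ds.$$

An arc $e=(u,u')$ inside $U$ is counted in $c(s)$ exactly when $d(i,u)\le s<d(i,u')$. This interval has length at most $\ell_e$. Arcs inside $B_t$ contribute nothing to $a_-(t)$, and arcs inside $A_t$ contribute nothing to $a_+(t)$. Therefore

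$$\max\{a_-(t),\operatorname{vol}A_t\}+\max\{a_+(t),\operatorname{vol}B_t\}\le v.$$

Let $\gamma$ be the first maximum and let $a=\min\{a_-(t),a_+(t)\}$. Then $a\le\gamma\le v-a$. For the split $(A_t,B_t)$, the bracket in (16) is at least

$$\Phi(v)-\Phi(\gamma)-\Phi(v-\gamma)=\gamma\ln\frac v\gamma+(v-\gamma)\ln\frac v{v-\gamma}\ge a\ln\frac va.\tag{17}$$

The last inequality holds because the middle expression is concave in $\gamma$ and symmetric about $v/2$.

Suppose that $a_-(D/2)\le a_+(D/2)$. On $(0,D/2)$ we then have $a=a_-\le v/2$ and, almost everywhere, $a'=c$. Hence

$$\int_0^{D/2}\frac{c(t)\,dt}{a(t)\ln(v/a(t))}\le\ln\ln\frac v{v_0}-\ln\ln2\le\ln\log_2(2N).$$

In the opposite case, the same estimate holds on $(D/2,D)$, where $a=a_+$ and $a'=-c$. In both cases some $t$ satisfies $Dc(t)\le2\ln\log_2(2N)\,a\ln(v/a)$. With (17), this proves (16).

*Step 2: recursion.* Start with $V$ and split repeatedly until every remaining set has $D(U)=0$. All sums below run over the sets that were split. The brackets in (16) telescope to at most $\Phi(2\omega)=2\omega\ln(2N)$, so

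$$\sum_UD(U)\,b(S_U)\le\kappa_N\,\omega/2.\tag{18}$$

For $t>0$, let $n(t)$ be the number of split sets with $D(U)>t$. Since $D$ is monotone under inclusion, these splits form an initial part of the recursion and partition $V$ into $n(t)+1$ sets. After their arc sets $S_U$ are deleted, no directed cycle meets two sets of this partition. By (14),

$$m\,n(t)\le\sum_{U:\,D(U)>t}b(S_U).$$

Integrating over $t$ and using (18) gives $m\sum_UD(U)\le\kappa_N\omega/2$.

Finally, for each split set $U$, join an agent of one part to an agent of the other. This edge has round-trip weight at most $2D(U)$. Connect each remaining set by a tree of weight zero. The result is a spanning tree on $V$, so

$$R_\ell(G)\le2\sum_UD(U)\le\kappa_N\,\omega/m.\qquad\square$$

### 4.4. Algorithm design and convergence results

Let $\delta$ be the maximum degree of $\mathcal T$. Let $L_\theta$ bound the spectral norm of every matrix whose rows are subgradients of the components of some $\theta_i$ at a point of $\Omega_i$. All absolute row and column sums of $M$ are at most $4\delta$, so $\|M\|\le4\delta$. Since $\Omega$ is compact, there is a constant $H_0$ such that the mapping (7) satisfies

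$$\|y\|\le H_0+H\|z\|\quad\text{for all }y\in F(z),\qquad H=L_\theta+4\delta.\tag{19}$$

**Algorithm 1** (dual averaging over a digraph)

*Input:* the walks of Section 4.1 and a constant $\beta\ge3H$. Each agent starts with $s_i=0$.

For $k=1,\dots,K$, each agent $i$:

1. sets its state to $z_i[k]=P_{Z_i}\big(-s_i/(\beta\sqrt k)\big)$;
2. sends each of its variables $w_{\tau,t}[k]$ to the next agent of the walk;
3. picks any $y_i[k]\in F_i(z[k])$ according to (7) and adds it to $s_i$.

*Output:* $\bar x_i[K]=\frac1K\sum_{k=1}^Kx_i[k]$.

Let $f^*$ be the optimal value, and let $\nu(x)=\|(\max\{g(x),0\},h(x))\|$ be the constraint violation.

**Theorem 4.9.** Let $G$ be strongly connected and let Assumption 3.1 hold. There is a constant $C$, depending on the problem, the walks and $\beta$, such that for all $K\ge1$,

$$\nu(\bar x[K])\le\frac C{\sqrt K},\qquad-\frac{C\|\lambda^*\|}{\sqrt K}\le f(\bar x[K])-f^*\le\frac C{\sqrt K}.$$

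P r o o f. Put $a_i=\theta_i(x_i^*)-\theta(x^*)/N$. For $\lambda\in\Theta$, let $z(\lambda)$ consist of $x^*$ and the variables given by Lemma 4.1 3). Then $z(\lambda)$ is affine in $\lambda$, and $z^*=z(\lambda^*)$ is a solution.

We first bound the vectors $y[k]$. Let $Y_K=\max_{k\le K}\|y[k]\|$, with $Y_0=0$. Apply (3) with $z=z^*$ and $\beta_k=\beta\sqrt k$. The sum on its left is nonnegative by Lemma 2.1, and $\sum_{k\le K}k^{-1/2}\le2\sqrt K$. Hence

$$\|z[K+1]-z^*\|^2\le\|z^*\|^2+2Y_K^2/\beta^2.$$

By (19) and $\beta\ge3H$, it follows that $\|y[K+1]\|\le H_0+2H\|z^*\|+Y_K/2$. Induction gives $Y_K\le Y:=2H_0+4H\|z^*\|$. Thus (3) implies

$$\frac1K\sum_{k=1}^K\langle y[k],z[k]-z(\lambda)\rangle\le\frac{\beta\|z(\lambda)\|^2+Y^2/\beta}{\sqrt K}.\tag{20}$$

Convexity of $\mathcal L_i(\cdot,\lambda_i[k])$ and monotonicity of $M$ give

$$\begin{aligned}\langle y[k],z[k]-z(\lambda)\rangle&\ge\sum_i\big(\mathcal L_i(x_i[k],\lambda)-\mathcal L_i(x_i^*,\lambda_i[k])\big)+\sum_i\langle a_i,\lambda_i[k]-\lambda\rangle\\&=\mathcal L(x[k],\lambda)-f^*-\frac1N\sum_i\langle\theta(x^*),\lambda_i[k]\rangle\\&\ge\mathcal L(x[k],\lambda)-f^*.\end{aligned}$$

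The last step uses the feasibility of $x^*$ and $\lambda_i[k]\in\Theta$.

Let $C$ be the maximum of the numerator in (20) over $\lambda\in\Theta$ with $\|\lambda\|\le\|\lambda^*\|+1$. By convexity, $\mathcal L(\bar x[K],\lambda)-f^*\le C/\sqrt K$ for these $\lambda$. The choice $\lambda=0$ gives the upper bound on the objective.

Next choose $u\in\Theta$ with $\|u\|\le1$ and $\langle u,\theta(\bar x[K])\rangle=\nu(\bar x[K])$, and take $\lambda=\lambda^*+u$. Since $\mathcal L(\bar x[K],\lambda^*)\ge f^*$, we obtain the bound on $\nu$. The same saddle inequality gives $f(\bar x[K])-f^*\ge-\|\lambda^*\|\,\nu(\bar x[K])$. □

## 5. EXAMPLES

In this section $G$ is strongly connected and all prices equal one. For several networks, the logarithmic factor in (15) disappears.

**Proposition 5.1.**

1) On the directed ring, every monotone decoupling of (8) has $b_e\ge(N-1)m$ on every arc, and (7) attains all these bounds. Thus $W(G)=N(N-1)m$.

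2) On the directed torus $\mathbb Z_n^d$, $n\ge2$, whose arcs increase one coordinate by one, $W(G)=n(N-1)m$, where $N=n^d$.

3) Always $W(G)\ge2(N-1)m$. Equality holds if and only if the two-way links connect all agents.

P r o o f. 1) Deleting any one arc leaves $N$ components, so (14) gives the bound. In the construction, each of the $N-1$ walks goes around the ring once.

2) Define the level of an agent as the sum of its coordinates modulo $n$. Deleting the arcs that leave any one level makes the graph acyclic. These $n$ arc sets are disjoint, and each has width at least $(N-1)m$ by (14). Conversely, every arc lies on a cycle of length $n$, so $R(G)\le n(N-1)$.

3) For any ordering of the agents, both the backward arcs and the forward arcs have total width at least $(N-1)m$. This proves the inequality.

If equality holds, the backward width is the same for all orderings. Swapping consecutive agents $i,j$ then shows that $b_{(i,j)}=b_{(j,i)}$, where absent arcs have width zero. By (14), the arcs of positive width form a strongly connected spanning subgraph, and they are all two-way links. Conversely, a spanning tree of two-way links gives $R(G)\le2(N-1)$. □

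For example, take one coupled constraint and $N=100$. The least traffic per round is $198$ numbers on a two-way ring, $990$ on the directed $10\times10$ torus, and $9900$ on the directed ring.

A few additional rounds do not remove this cost. In a *$k$-round* version of Definition 3.2, each message is a continuous function of the sender's state and of the messages it received in earlier rounds. The set $F_i(z)$ is determined by $z_i$ and all messages received by $i$. The width $b_e$ is the total over the $k$ rounds.

**Proposition 5.2.** Suppose that the agents have levels in $\mathbb Z_n$ and that every arc raises the level by one. If $2k\le n$, every $k$-round monotone decoupling of (8) satisfies

$$\sum_eb_e\ge m\big(n+(n-2k)N\big).$$

On the directed ring with $2k\le N$, every arc has $b_e\ge(N-2k+1)m$.

P r o o f. Let $S$ be the set of arcs from level $n-1$ to level $0$. Let $V_1$ consist of levels $0,\dots,k-1$, and let $V_r$ consist of levels $n-k,\dots,n-1$. Make each remaining agent a separate block, ordered by level.

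The messages on $S$ are continuous functions of $z_{V_r}$. The set $F_{V_1}(z)$ is determined by them and by $z_{V_1}$. The intermediate blocks do not depend on later blocks at all. Lemma 4.4 therefore gives $b(S)\ge m(1+N')$, where $N'$ is the number of intermediate agents. For the ring, $N'=N-2k$.

In general, sum over the $n$ cyclic shifts of the levels. Each arc is counted once, and each agent is intermediate $n-2k$ times. □

Some restriction on the number of rounds is necessary. With $N-1$ rounds, the ring can accumulate $\theta(x)$ at one agent and distribute that agent's multiplier. This evaluates the centralized saddle mapping with at most $2m$ numbers per arc.

## 6. CONCLUSION

The monotone variational inequality approach to coupled constraints extends to every fixed strongly connected digraph. Within Definition 3.2, its least communication per round is $m$ times the weight of the round-trip minimum spanning tree, up to a factor $O(\log N\log\log N)$. With unit prices, this value is exact on directed rings and tori. No choice of auxiliary variables keeps the message size per constraint bounded on all digraphs.

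The lower bounds do not cover methods outside this class, such as push-sum schemes or iterations that are nonexpansive only in a norm coupling different agents. We do not know whether the logarithmic factor in (15) can be removed. It matters most for sparse digraphs of logarithmic diameter, where our bounds place the cost between orders $mN$ and $mN\log N$.
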